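# A short proof of the convergence rate of optimistic planning in switched systems with dwell-time constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence rate of optimistic planning with a minimum dwell time $\delta$, a theorem of Buşoniu, Daafouz, Bragagnolo and Morărescu. The setting is a discrete-time switched system with $M$ modes, bounded stage costs, and discount factor $\gamma<1$. Suppose the near-optimal tree has at most $CK^{d/\delta}$ nodes at each depth $d$. Then, after $n$ expansions, the gap between the certification bounds is $O(n^{-\delta\log(1/\gamma)/\log K})$ if $K>1$, and $O(\gamma^{n/C})$ if $K=1$. The proof consists of one chain of inequalities and a geometric sum, and gives explicit constants. A direct count shows that $K=1+\delta(M-1)$ is always a valid choice under the dwell-time constraint. The same lemma on best-first search also yields the rate of these authors for Markov switching, under their growth condition on the tree.

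*Key words:* Switched systems; optimistic planning; dwell time; performance certification.

## 1 Introduction

A switched system moves among finitely many dynamics, called modes, and it must often remain in each mode for a minimum dwell time [10]. Optimistic planning (OP) [7,12] searches the tree of mode sequences using only simulations, so it applies to general nonlinear modes. Buşoniu, Daafouz, Bragagnolo and Morărescu [3], following their conference paper [2], introduced a variant OPδ that respects the dwell time. Their central result [3, Theorem 7] quantifies how fast its lower and upper bounds approach each other. They also gave a rate for stochastic switches [3, Theorem 13], in a special case of the setting of [4]. Later work addresses stability [5] and hybrid inputs [9], and the latter reuses the node count of [3].

This paper simplifies the proof of the central result, without weakening it or relying on any earlier lemma. The analysis in [3] has five components:

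1. a proof that the expanded nodes are near-optimal;
2. a proof of the certification bounds, which follows an optimal sequence;
3. a monotonicity argument relating the gap to the depth reached;
4. an auxiliary depth, defined by the cumulative size of the near-optimal tree and then estimated;
5. an induction on vectors of $\delta$ counters, which shows that the complexity measure $K$ is finite and at most $M\delta$.

Here, the first three are read off a single chain of inequalities on the final tree, and no optimal sequence is needed. The fourth is dropped. The fifth, which is the longest, is replaced by the observation that $\delta$ consecutive steps contain at most one switch. In the stochastic case, two inequalities replace the study in [3] of the jumps of a counting function.

Regarding the origin of the ideas, counting near-optimal nodes is the method of Hren and Munos [7], and it is used for certified optimization in [1]. The individual inequalities in our chain already occur, in some form, in the proof of [3, Lemma 5]. The deterministic proof is thus a reduction of the known argument rather than a new method. Our only lemma is the classical ordering property of best-first search, familiar from A* [6] and used in [5, Proposition 1]. Its use in the stochastic case follows the analysis of Tunstall codes [8,13].

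Section 2 states the problems, and Section 3 describes the planner and proves the lemma. Section 4 contains the main proof, Section 5 treats stochastic switches, and Section 6 concludes.

**List of symbols and notations**

| Symbol | Meaning |
|---|---|
| $S$, $M$, $\boldsymbol S$ | set of modes, their number, set of admissible infinite sequences |
| $\boldsymbol\sigma,\boldsymbol\tau$; $d(\boldsymbol\sigma)$ | mode sequences; length (depth) |
| $\gamma$, $\delta$, $n$ | discount factor, minimum dwell time, budget |
| $v$, $l$, $b$ | value, lower bound, upper bound |
| $\mathcal E$, $\mathcal L$ | expanded nodes, leaves of the final tree |
| $\mathcal T^*$; $C,K$ | near-optimal tree; constants bounding its size |
| $e$, $\mathcal T_\lambda$ | contribution, nodes with contribution at least $\lambda$ |
| $\varepsilon$ | gap between the returned bounds |

## 2 Problem statement

Let $x_{k+1}=f_{\sigma_k}(x_k)$, where $x_0$ is fixed, the maps $f_\sigma$ are arbitrary, and $\sigma_k$ belongs to a set $S$ of $M$ modes. For a stage cost $g$ and $\gamma\in(0,1)$, an infinite sequence $\boldsymbol\sigma=(\sigma_0,\sigma_1,\dots)$ has cost $J(\boldsymbol\sigma)=\sum_{k\ge0}\gamma^k g(x_k,\sigma_k)$.

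Fix a nonempty set $\boldsymbol S$ of infinite sequences, called *admissible*. The main example is the following. A *switch* is an index $k\ge1$ with $\sigma_k\ne\sigma_{k-1}$. For an integer $\delta\ge1$, the set $\boldsymbol S_\delta$ consists of the sequences in which any two switches are at least $\delta$ apart. If the first switch is also restricted, as happens in receding horizon, then $\boldsymbol S$ is a subset of $\boldsymbol S_\delta$.

The three problems of [3] ask for bounds on the following quantities.

**PO. Optimal control:** the infimum of $J$ over $\boldsymbol S$.

**PW. Worst-case switches:** the supremum of $J$ over $\boldsymbol S$.

**PS. Stochastic switches:** the expectation of $J$ when the modes follow a known Markov chain.

**Assumption 1** *There is a $G>0$ such that $0\le g(x,\sigma)\le G$ for all $x,\sigma$.*

This assumption holds throughout. The stability assumption of [3] is not needed. Define the reward $\rho=1-g/G$ in PO, and $\rho=g/G$ in PW and PS. Then $\rho\in[0,1]$, and we work with the values

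$$v(\boldsymbol\sigma)=\sum_{k\ge0}\gamma^k\rho(x_k,\sigma_k),\qquad v^*=\sup_{\boldsymbol\sigma\in\boldsymbol S}v(\boldsymbol\sigma).$$

## 3 Background: Best-first planning

A *node* is a finite prefix of an admissible sequence. Its *children* are the nodes that extend it by one mode, so it has at least one child. We count a sequence as an extension of itself. For a node $\boldsymbol\sigma$ of depth $d$, let $v(\boldsymbol\sigma)$ be the supremum of the values of its admissible infinite extensions, and let

$$l(\boldsymbol\sigma)=\sum_{k<d}\gamma^k\rho(x_k,\sigma_k),\qquad b(\boldsymbol\sigma)=l(\boldsymbol\sigma)+\frac{\gamma^d}{1-\gamma}.$$

For infinite sequences, set $l=b=v$. Since $\rho\in[0,1]$,

$$l(\boldsymbol\sigma)\le l(\boldsymbol\tau)\le b(\boldsymbol\tau)\le b(\boldsymbol\sigma)\quad\text{whenever }\boldsymbol\tau\text{ extends }\boldsymbol\sigma.\tag{1}$$

In particular, $l(\boldsymbol\sigma)\le v(\boldsymbol\sigma)\le v^*$ for every node.

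The planners of [3] are instances of Algorithm 1. The *leaves* of the tree are its unexpanded nodes.

**Algorithm 1** Best-first planning with priority $\pi$ and budget $n\ge1$.

1. Start from the tree containing only the empty sequence.
2. Repeat $n$ times: select a leaf maximizing $\pi$, breaking ties arbitrarily, and expand it by adding all its children.

Let $\mathcal E$ be the set of the $n$ expanded nodes, and $\mathcal L$ the set of final leaves. At any stage, *a node or admissible sequence that has not been expanded extends a current leaf*, namely its shortest unexpanded prefix.

**Lemma 2** *If $\pi$ never increases from a node to its child, then $\pi(\boldsymbol\tau)\le\pi(\boldsymbol\sigma)$ for all $\boldsymbol\tau\in\mathcal L$ and $\boldsymbol\sigma\in\mathcal E$.*

*Proof:* When $\boldsymbol\sigma$ was selected, $\boldsymbol\tau$ extended some current leaf $\boldsymbol\tau'$. Hence $\pi(\boldsymbol\tau)\le\pi(\boldsymbol\tau')\le\pi(\boldsymbol\sigma)$. ■

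## 4 Certifying the optimal and worst-case costs

Run Algorithm 1 with $\pi=b$, and return

$$\boldsymbol\sigma^*\in\arg\max_{\boldsymbol\tau\in\mathcal L}l(\boldsymbol\tau),\qquad l^*=l(\boldsymbol\sigma^*),\qquad b^*=\max_{\boldsymbol\tau\in\mathcal L}b(\boldsymbol\tau).$$

For $\boldsymbol S=\boldsymbol S_\delta$ this is OPδ: a node has one child if it has switched and has since spent fewer than $\delta$ steps in its last mode, and $M$ children otherwise. Denote the gap by $\varepsilon=b^*-l^*$, and the largest depth in $\mathcal E$ by $d^*$.

### 4.1 Certification bounds and convergence rate

**Definition 3** *The near-optimal tree $\mathcal T^*$ consists of the nodes $\boldsymbol\sigma$ with $v^*-v(\boldsymbol\sigma)\le\gamma^{d(\boldsymbol\sigma)}/(1-\gamma)$. Given $\delta\geq 1$, constants $C>0$ and $K\ge1$ form a complexity pair if $\mathcal T^*$ has at most $CK^{d/\delta}$ nodes at every depth $d\ge0$.*

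The complexity measure of [3] is the smallest such $K$. The next theorem holds for every pair. For $\boldsymbol S=\boldsymbol S_\delta$, part (i) is Lemma 5 of [3], and part (ii) is Theorem 7 of [3] with explicit constants.

**Theorem 4** *Under Assumption 1, for any nonempty $\boldsymbol S$ and any $n\ge1$:*

*(i) Both $v^*$ and $v(\boldsymbol\sigma^*)$ lie in $[l^*,b^*]$. Moreover, $\mathcal E\subseteq\mathcal T^*$ and $\varepsilon\le\gamma^{d^*}/(1-\gamma)$.*

*(ii) For every complexity pair $(C,K)$,*

$$(1-\gamma)\,\varepsilon\le\begin{cases}\left(\dfrac{C}{(1-K^{-1/\delta})\,n}\right)^{\delta\frac{\log1/\gamma}{\log K}}&\text{if }K>1,\\[3mm] \gamma^{\,n/C-1}&\text{if }K=1.\end{cases}\tag{2}$$

*Proof:* Every expanded node $\boldsymbol\sigma$ satisfies

$$l(\boldsymbol\sigma)\;\le\;l^*\;\le\;v(\boldsymbol\sigma^*)\;\le\;v^*\;\le\;b^*\;\le\;b(\boldsymbol\sigma).\tag{3}$$

The first inequality holds by (1), because some final leaf extends $\boldsymbol\sigma$. The next two were noted after (1). The fourth holds by (1), because every admissible sequence extends a final leaf. The last is Lemma 2.

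The middle of (3) gives the certification bounds. Its two ends differ by $\gamma^{d(\boldsymbol\sigma)}/(1-\gamma)$, so this number bounds both $b^*-l^*$ and $v^*-l(\boldsymbol\sigma)\ge v^*-v(\boldsymbol\sigma)$. This proves (i).

The $n$ expanded nodes therefore lie in $\mathcal T^*$ at depths at most $d^*$, so

$$n\le C\sum_{d=0}^{d^*}K^{d/\delta}.$$

For $K=1$ this says $d^*\ge n/C-1$. For $K>1$ it gives $K^{d^*/\delta}\ge(1-K^{-1/\delta})\,n/C$, and $\gamma^{d^*}$ is the left-hand side raised to the power $-\delta\frac{\log1/\gamma}{\log K}$. In both cases, (2) follows from $(1-\gamma)\varepsilon\le\gamma^{d^*}$. ■

The proof does not use the form of the constraint. It therefore also covers maximum dwell times or periodicity, which are mentioned as open directions in [3]. The constraint affects the rate only through the available pairs $(C,K)$.

### 4.2 Range of the complexity measure under a dwell time

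It remains to show that a complexity pair with $K\le M\delta$ always exists. Sequences with a minimum dwell time are known in coding theory as run-length-limited sequences, and their enumeration is classical [11]. An elementary estimate suffices here.

**Proposition 5** *If $\boldsymbol S\subseteq\boldsymbol S_\delta$, then $K_0=1+\delta(M-1)$ and $C_0=MK_0$ form a complexity pair, whatever the rewards.*

*Proof:* Depth $0$ has one node. For a node of depth $d\ge1$, there are at most $M$ choices of $\sigma_0$. Cut the indices $1,\dots,d-1$ into $\lceil(d-1)/\delta\rceil$ blocks of at most $\delta$ consecutive indices. Each block has either no switch or exactly one, which is specified by its position and the new mode. Given the earlier modes, a block can thus be filled in at most $K_0$ ways. So there are at most $MK_0^{\lceil(d-1)/\delta\rceil}\le C_0K_0^{d/\delta}$ nodes at depth $d$. ■

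Note that $K_0=M\delta-(\delta-1)$. For $\delta\ge2$, the value $M\delta$ obtained in [3] when all sequences are optimal is therefore valid, but it is not the smallest one.

Returning to costs, we recover [3, Corollary 8] by taking $\boldsymbol S=\boldsymbol S_\delta$ in the next statement.

**Corollary 6** *Under Assumption 1, the cost sought in PO or PW, and the cost of every admissible infinite extension of $\boldsymbol\sigma^*$, lie in*

$$\Big[G\big(\tfrac1{1-\gamma}-b^*\big),\;G\big(\tfrac1{1-\gamma}-l^*\big)\Big]\ \text{ for PO},\qquad[Gl^*,\,Gb^*]\ \text{ for PW}.$$

*Each interval has length $G\varepsilon$, where $\varepsilon$ obeys (2) for every complexity pair of the corresponding problem.*

*Proof:* Such an extension has value in $[l^*,v^*]\subseteq[l^*,b^*]$. Further, $J=G(\frac1{1-\gamma}-v)$ in PO and $J=Gv$ in PW. ■

## 5 Certifying the expected cost

In PS, all sequences are admissible. Let $P(\boldsymbol\sigma)$ be the probability that the Markov chain begins with the node $\boldsymbol\sigma$, and define its *contribution* $e(\boldsymbol\sigma)=P(\boldsymbol\sigma)\gamma^{d(\boldsymbol\sigma)}/(1-\gamma)$. Run Algorithm 1 with $\pi=e$, and return

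$$L^*=\sum_{\boldsymbol\tau\in\mathcal L}P(\boldsymbol\tau)\,l(\boldsymbol\tau),\qquad B^*=\sum_{\boldsymbol\tau\in\mathcal L}P(\boldsymbol\tau)\,b(\boldsymbol\tau).$$

Every infinite sequence extends exactly one final leaf. Taking expectations in (1) thus shows that the expected cost lies in $[GL^*,GB^*]$. The gap is now $\varepsilon=B^*-L^*=\sum_{\boldsymbol\tau\in\mathcal L}e(\boldsymbol\tau)$.

**Definition 7** *Let $\mathcal T_\lambda$ be the set of nodes with $e(\boldsymbol\sigma)\ge\lambda$. A number $\beta\ge0$ is a complexity exponent, with constants $a>0$, $r\ge0$ and $\lambda_0\in(0,1)$, if*

$$|\mathcal T_\lambda|\le a\,[\log(1/\lambda)]^r\lambda^{-\beta}\qquad\text{for all }\lambda\in(0,\lambda_0].$$

This is the condition of [3, Definition 12], required only for small $\lambda$. If $\beta=0$ then $r>0$, because every depth has a node of positive probability, so that $|\mathcal T_\lambda|$ is unbounded.

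**Theorem 8** *Under Assumption 1, let $\beta$ be a complexity exponent and let $n>|\mathcal T_{\lambda_0}|$. Then*

$$\varepsilon\le\begin{cases}M\,\max\big\{1,\;a\,(\beta^{-1}\log n)^r\big\}^{1/\beta}\;n^{-\frac{1-\beta}{\beta}}&\text{if }\beta>0,\\[2mm] M\,n\,\exp\big(-(n/a)^{1/r}\big)&\text{if }\beta=0.\end{cases}$$

*Proof:* Let $\lambda>0$ be the largest contribution of a final leaf. There are $1+(M-1)n\le Mn$ final leaves. Contributions do not increase from parent to child, so $\mathcal E\subseteq\mathcal T_\lambda$ by Lemma 2. Hence

$$\varepsilon\le Mn\lambda,\qquad n\le|\mathcal T_\lambda|.\tag{4}$$

Since $n>|\mathcal T_{\lambda_0}|$, we have $\lambda<\lambda_0$, and so $n\le a[\log(1/\lambda)]^r\lambda^{-\beta}$.

If $\beta=0$, this says $\lambda\le\exp(-(n/a)^{1/r})$. If $\beta>0$, then either $\lambda^\beta\le1/n$, or else $\log(1/\lambda)<\beta^{-1}\log n$ and therefore $\lambda^\beta\le a(\beta^{-1}\log n)^r/n$. Substituting into (4) completes the proof. ■

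These are the rates $\tilde O(n^{-(1-\beta)/\beta})$ and $\tilde O(\gamma^{c'n^{1/r}})$ of [3, Theorem 13], with $c'=a^{-1/r}/\log(1/\gamma)$. Here $\tilde O$ hides logarithmic factors, and in the second case $n$ is such a factor, being proportional to the $r$-th power of $|\log\gamma^{c'n^{1/r}}|$.

## 6 Conclusions and future work

For bounded costs and $\gamma<1$, the certification bounds and the convergence rate of OPδ follow from the chain (3) and a geometric sum. The dwell time enters only through the block count of Proposition 5, and the rate for Markov switching follows from the two inequalities (4). We have not addressed stability. It would also be interesting to find an equally short analysis for problems that combine controlled and stochastic transitions [4], where the selection rule is no longer given by a fixed priority on nodes.

## References

[1] F. Bachoc, T. Cesari, and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," arXiv:2102.01977, 2021.

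[2] L. Buşoniu, M.-C. Bragagnolo, J. Daafouz, and C. Morărescu, "Planning methods for the optimal control and performance certification of general nonlinear switched systems," in *Proceedings 54th IEEE Conference on Decision and Control*, 2015.

[3] L. Buşoniu, J. Daafouz, M. C. Bragagnolo, and I.-C. Morărescu, "Planning for optimal control and performance certification in nonlinear systems with controlled or uncontrolled switches," *Automatica*, vol. 78, pp. 297–308, 2017.

[4] L. Buşoniu and R. Munos, "Optimistic planning for Markov decision processes," in *Proceedings 15th International Conference on Artificial Intelligence and Statistics*, 2012, pp. 182–189.

[5] M. Granzotto, R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz, "Optimistic planning for the near-optimal control of nonlinear switched discrete-time systems with stability guarantees," in *Proceedings 58th IEEE Conference on Decision and Control*, 2019, pp. 3405–3410; arXiv:1908.01404.

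[6] P. E. Hart, N. J. Nilsson, and B. Raphael, "A formal basis for the heuristic determination of minimum cost paths," *IEEE Transactions on Systems Science and Cybernetics*, vol. 4, no. 2, pp. 100–107, 1968.

[7] J.-F. Hren and R. Munos, "Optimistic planning of deterministic systems," in *Proceedings 8th European Workshop on Reinforcement Learning*, 2008, pp. 151–164.

[8] F. Jelinek and K. S. Schneider, "On variable-length-to-block coding," *IEEE Transactions on Information Theory*, vol. 18, no. 6, pp. 765–774, 1972.

[9] I. Lal, C. Morărescu, J. Daafouz, and L. Buşoniu, "Near-optimal control of nonlinear systems with hybrid inputs and dwell-time constraints," arXiv:2305.08760, 2023.

[10] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.

[11] B. H. Marcus, R. M. Roth, and P. H. Siegel, *An Introduction to Coding for Constrained Systems*, lecture notes, 5th ed., 2001.

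[12] R. Munos, "From bandits to Monte-Carlo tree search: The optimistic principle applied to optimization and planning," *Foundations and Trends in Machine Learning*, vol. 7, no. 1, 2014.

[13] B. P. Tunstall, "Synthesis of noiseless compression codes," Ph.D. dissertation, Georgia Institute of Technology, 1967.
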